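# The optimal cost and an asymptotically optimal policy for high-dimensional input-constrained linear-quadratic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted stochastic linear-quadratic control with box constraints on the inputs. The numbers of states and inputs grow proportionally, the input matrix is Gaussian, and the other matrices are arbitrary subject to norm bounds. We determine the optimal cost to leading order. It is given by a control problem for a single actuator, coupled to an unconstrained problem through matrices whose size does not depend on the dimension. Deterministic model predictive control attains this cost asymptotically, once a convex penalty is placed on the planned trajectory of each actuator. For random marginally stable dynamics, the cost and the penalty follow from one-dimensional dynamic programs and scalar equations. We also show that the penalty cannot in general be dropped, and that the semidefinite Bellman inequality bounds miss the optimum by a fixed fraction, whatever the number of iterations and the relevance weighting.

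## I. Introduction

Dynamic Programming (DP) solves the stochastic linear-quadratic problem in any dimension. When the inputs are bounded, the value function is no longer quadratic, and discretization is possible only for a few states. This problem is therefore a standard test for Approximate Dynamic Programming (ADP), and in particular for the Linear Programming (LP) approach [2], [3]. With quadratic basis functions and the S-procedure, that approach gives a lower bound and a policy from one semidefinite program [4], [5].

Beuchat, Georghiou and Lygeros [1] developed performance guarantees for the LP approach in continuous spaces. They also proposed an iterated greedy policy, implemented by Model Predictive Control (MPC). Their guarantees involve the unknown value function, and in their scalar example the online bound exceeds the true loss by three orders of magnitude. For their random, marginally stable systems with 50 states, the optimal cost is listed as unavailable, and the best lower bounds average 89% and 92% of the best simulated cost. This leaves three questions. What is the optimal cost of such a system? Which tractable policy attains it? Can more iterations or better relevance weightings close the gap?

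Other work provides tighter lower bounds by point-wise maxima [6], convex optimization over restricted policy classes [7], and small-noise estimates for nominal MPC [8]. Nested simulation gives near-optimal decisions in convex multistage problems, with work exponential in the inverse accuracy or in the horizon [9]. These results do not identify the optimal cost or the form of an optimal policy. The closest work in spirit is that of Urbani [10], who uses the non-rigorous replica method to reduce a different disordered control problem to one representative coordinate. Rigorous reductions are known for static convex problems with Gaussian data [11]–[13]. In a control problem the decision variable is a function of high-dimensional noise, it must be causal, and the same random matrix acts at every stage.

This paper answers the three questions in the limit of large dimension. Neither the noise nor the effect of the constraints is assumed small. The contributions are:

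- We prove a formula for the optimal cost, over all causal policies, for a general plant with a Gaussian input matrix.
- We prove that MPC with a per-actuator convex penalty is asymptotically optimal. It solves one deterministic convex program per time step and uses no scenarios.
- We prove that the LP bounds of [1], [4], [5] have a relative error that does not vanish, and that the same can happen to MPC without the penalty.
- For a class of plants that includes Gaussian marginally stable dynamics, we reduce the solution to one-dimensional dynamic programs.

**Table I.** Road map to the results, for state dimension $n$. Costs are of order $n$.

| Quantity | Distance from the optimal cost | Statement |
|---|---|---|
| Formula (9) | $o(n)$ | Theorem IV.1, Corollary IV.3 |
| Penalized MPC (11) | $o(n)$ | Theorem IV.2, Corollary IV.3 |
| Iterated LP bounds | at least $cn$ | Proposition IV.4 |
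| MPC without the penalty | at least $cn$ in an example | Proposition IV.5 |

The proof draws on several known ideas. Approximate message passing is used to construct a near-stationary point of a convex problem, as in [11], [12]. Its analysis rests on Gaussian conditioning [14]–[17]. Martingale increments and a single-coordinate control problem appear in the spin glass algorithms of [18], [19], where time counts iterations of an algorithm. The lower bound uses the downward bias of sampled scenario trees [20].

Section II states the problem, and Section III defines the reduced problem and the policy. Section IV gives the guarantees, and Section V treats particular plants. Proofs are in the appendices.

*Notation:* $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm. Trajectories are arrays with columns indexed by $t=0,\dots,T-1$. The subscripts $\ge s$ and $<s$ keep the indicated times and set the others to zero. We put $E_s=\{v\in\mathbb R^T:v_{<s}=0\}$, and extend matrices on $E_s$ by zero. For a symmetric matrix $\chi$, $[\chi]$ is the operator $z\mapsto z\chi$ on arrays. For an operator $\mathcal K$ with $n\times n$ blocks $\mathcal K_{tt'}$, the matrix $\tau(\mathcal K)$ has entries $n^{-1}\operatorname{tr}\mathcal K_{tt'}$. The map $\tau$ preserves the semidefinite order. Constants $c,C>0$ do not depend on $n$, and "with high probability" means with probability tending to one.

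## II. Dynamic Programming Formulation

### A. Problem Formulation and Assumptions

For each $n$, consider
$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad u_t\in\mathbb I^m,\qquad l(x,u)=x^\top Qx+r|u|^2, \tag{1}$$
with $x_t\in\mathbb R^n$ and $Q\succeq0$. The interval $\mathbb I=[\underline u,\overline u]$ with $\underline u<\overline u$, the weight $r>0$ and the discount factor $\gamma\in(0,1)$ are fixed.

The initial state is $x_0=\bar x+B_0\zeta_0$, and the disturbances are $\xi_t=B_\xi\zeta_{t+1}$. The entries of the vectors $\zeta_t\in\mathbb R^n$ are i.i.d. from a fixed law with mean zero, variance one and finite fourth moment.

**Assumption 1.** The data $A,Q,B_0,B_\xi,\bar x$ are deterministic. For a fixed $L$, the four matrices have operator norm at most $L$, $|\bar x|\le L\sqrt n$, and $\alpha:=m/n\in[1/L,L]$. The entries of $B$ are i.i.d. $\mathcal N(0,1/n)$, independent of the $\zeta_t$.

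The matrix $B$ is drawn once and is known to the controller. A policy chooses $u_t$ as a function of $x_0,\xi_0,\dots,\xi_{t-1}$. For $T\le\infty$, its online performance and the optimal cost are
$$J_T(\pi)=\mathbb E\Big[\sum_{t<T}\gamma^tl(x_t,u_t)\,\Big|\,B\Big],\qquad J_T^*=\inf_\pi J_T(\pi). \tag{2}$$
We use throughout that $\|B\|\le C$ with high probability. The next assumption is needed only for $T=\infty$.

**Assumption 2.** There is a fixed $\rho\ge1$ with $\gamma\rho^2<1$ and $\|A^k\|\le L\rho^k$ for all $k$.

### B. Bellman Inequality Bounds

The iterated LP approach searches for quadratic functions $\hat V_0,\dots,\hat V_M=\hat V_0$ and multipliers $\lambda_{j,i}\ge0$ such that, for $j<M$ and all $(x,u)\in\mathbb R^{n+m}$,
$$\hat V_j(x)\le l(x,u)+\gamma\,\mathbb E\hat V_{j+1}(Ax+Bu+\xi)-\sum_i\lambda_{j,i}(u_i-\underline u)(\overline u-u_i). \tag{3}$$
Let $\mathcal T$ be the Bellman operator of (1). Define $V^{\rm LP}(x)$ as the supremum of $(\mathcal T\hat V_j)(x)$ over all $M$, all solutions of (3) and all $j$. Put $J^{\rm LP}=\mathbb E[V^{\rm LP}(x_0)\mid B]$.

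Since $\hat V_j\le\mathcal T\hat V_{j+1}$, this dominates the value function bound for every relevance weighting, and any point-wise maximum of such bounds. It also dominates the Q-function bound of [1]. Indeed, adding consecutive S-procedure certificates in that formulation eliminates the Q-functions and gives (3), and $\min_{u\in\mathbb I^m}\hat Q_0(x,u)\le(\mathcal T\hat V_0)(x)$.

### C. Stacked Form

Fix $T<\infty$. Let $R=r\operatorname{diag}(1,\gamma,\dots,\gamma^{T-1})$, with restriction $R_s$ to $E_s$. Define an operator $\mathcal C$ on $n\times T$ arrays, and arrays $d_0,\dots,d_{T-1}$, by
$$(\mathcal Cz)_t=\gamma^{t/2}Q^{1/2}\sum_{k<t}A^{t-1-k}z_k,\qquad (d_s)_t=\mathbf 1_{t\ge s}\,\gamma^{t/2}Q^{1/2}A^{t-s}\xi_{s-1},$$
where $\xi_{-1}:=x_0$. The $d_s$ are independent, they are centred for $s\ge1$, and $d_s$ becomes known at time $s$. The realized cost of an input array $u\in\mathbb I^{m\times T}$ is
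$$F(u)=\Big|\mathcal C(Bu)+\sum_sd_s\Big|^2+\langle uR,u\rangle. \tag{4}$$
We write $\mathcal C_s$ for the restriction of $\mathcal C$ to arrays with rows in $E_s$.

## III. The Reduced Problem

Each disturbance causes the controller to revise its plan of future inputs. In the reduced problem, one actuator sees the rest of the system as a Gaussian linear price and a quadratic price on each revision. The plant sees all the actuators together as a Gaussian forcing plus an unconstrained input.

### A. The Actuator Problem

Let $H_s,\Sigma_s\succeq0$ be matrices on $E_s$, for $0\le s<T$. Let $w_s$ be independent standard Gaussian vectors in $E_s$, and put $h_s=\Sigma_s^{1/2}w_s$. A random vector $U\in\mathbb I^T$ is *admissible* if each $U_t$ is a function of $w_0,\dots,w_t$. Its plans and revisions are
$$\bar U_s=\mathbb E[U\mid w_0,\dots,w_s],\qquad\Delta_s=\bar U_s-\bar U_{s-1}\in E_s,\qquad\bar U_{-1}=0.$$
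The actuator problem is
$$\min_{U\text{ admissible}}\ \mathbb E\Big[U^\top RU+\sum_s\big(\Delta_s^\top H_s\Delta_s+2h_s^\top\Delta_s\big)\Big]. \tag{5}$$
It has a unique solution. When $\Sigma_s\succ0$, that solution defines
$$S_s=\alpha\,\mathbb E[\Delta_s\Delta_s^\top],\qquad\chi_s=-\alpha\,\mathbb E[\Delta_sh_s^\top]\,\Sigma_s^{-1}. \tag{6}$$
Both matrices are symmetric, positive semidefinite and bounded (Lemma A.1).

### B. The Plant Problem

Given $S_s,\chi_s\succeq0$ on $E_s$, let $g$ have $n$ i.i.d. $\mathcal N(0,S_s)$ rows, independent of $d_s$. Put
$$\mathcal G_s=(I+\mathcal C_s[\chi_s]\mathcal C_s^\top)^{-1},\quad\mathcal K_s=\mathcal C_s^\top\mathcal G_s\mathcal C_s,\quad e_s=\mathcal G_s(\mathcal C_sg+d_s),\quad y_s=\mathcal C_s^\top e_s. \tag{7}$$
For $\chi_s\succ0$, the arrays $e_s$ and $y_s$ are the weighted state and the costate of the unconstrained problem $\min_z|\mathcal C_s(g+z)+d_s|^2+\langle z\chi_s^{-1},z\rangle$. Define
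$$\hat H_s=\tau(\mathcal K_s),\qquad\hat\Sigma_s=\tfrac1n\mathbb E[y_s^\top y_s],\qquad q_s=\tfrac1n\mathbb E|e_s|^2. \tag{8}$$
These quantities require only linear algebra and do not involve $B$.

### C. Consistency

A deterministic sequence of parameters $H_s\succeq0$, $\Sigma_s\succ0$, indexed by $n$, is *consistent* if applying (6) and then (8) gives $H_s-\hat H_s\to0$ and $\Sigma_s-\hat\Sigma_s\to0$ for every $s$. Its *value* is
$$j_T=\sum_{s<T}\big(q_s+\operatorname{tr}(RS_s)\big). \tag{9}$$

**Lemma III.1.** For every $n$, the equations $H_s=\hat H_s$, $\Sigma_s=\hat\Sigma_s+n^{-1}I$ have a solution. Hence consistent sequences exist.

The proof is in Appendix A.

### D. Penalized Iterated Greedy Policy

For $v\in\mathbb I^T$, let
$$\psi_s(v)=\inf\ \mathbb E\sum_{k>s}\big(\Delta_k^\top(R+H_k)\Delta_k+2h_k^\top\Delta_k\big). \tag{10}$$
The infimum is over functions $\Delta_k\in E_k$ of $w_{s+1},\dots,w_k$ that have mean zero in $w_k$ and satisfy $v+\sum_{k>s}\Delta_k\in\mathbb I^T$. The function $\psi_s$ depends only on $v_{s+1},\dots,v_{T-1}$. It is bounded and convex, and weak compactness in $L^2$ shows that it is lower semicontinuous. It charges a plan for using up the room needed for later revisions.

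At time $s$ the policy $\hat\pi$ solves
$$\begin{aligned}\min_{v_s,\dots,v_{T-1}\in\mathbb I^m}\quad&\sum_{t=s}^{T-1}\gamma^tl(\hat x_t,v_t)+\sum_{i=1}^m\psi_s(v_{i,\cdot})\\ \text{s.t.}\quad&\hat x_s=x_s,\qquad\hat x_{t+1}=A\hat x_t+Bv_t,\end{aligned} \tag{11}$$
and applies $v_s$. Here $v_{i,\cdot}$ is the planned trajectory of actuator $i$. Equivalently, $\hat\pi$ is greedy for the Q-function obtained by minimizing (11) over $v_{s+1},\dots,v_{T-1}$. The MPC implementation in [1] modifies the terminal cost, whereas (11) modifies the input cost along the horizon.

## IV. Performance Guarantees

### A. Optimal Cost and Online Performance

**Theorem IV.1.** Under Assumption 1, for every $T<\infty$ and every consistent sequence,
$$\tfrac1nJ_T^*-j_T\to0\quad\text{in probability.}$$

**Theorem IV.2.** Under the same conditions, the policy (11) satisfies
$$\tfrac1n\big(J_T(\hat\pi)-J_T^*\big)\to0\quad\text{in probability.}$$

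For the infinite horizon, let $\hat\pi$ apply any feasible inputs from time $T$ on. Put $\delta_T=\sum_{t\ge T}(t+1)^2(\gamma\rho^2)^t$, which decays exponentially.

**Corollary IV.3.** Under Assumptions 1 and 2 there is a constant $C$, independent of $T$, such that for every $T$, with high probability,
$$\big|\tfrac1nJ_\infty^*-j_T\big|\le C\delta_T,\qquad\tfrac1n\big(J_\infty(\hat\pi)-J_\infty^*\big)\le C\delta_T.$$
In particular, both errors tend to zero in probability if $T$ grows slowly enough with $n$.

The proofs are in Appendix C. We note some consequences and limits.

- If $\operatorname{tr}(B_\xi^\top QB_\xi)\ge cn$ and $T\ge2$, then $J_T^*\ge\gamma cn$, so $J_T(\hat\pi)/J_T^*\to1$.
- With $B_0=0$, Theorem IV.1 evaluates the value function at any state $\bar x$ of size $O(\sqrt n)$ chosen independently of $B$.
- No basis functions, relevance weighting or approximation error appear. One penalty serves all actuators and all typical $B$.
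- The consistency equations have $O(T^3)$ unknowns, whatever $n$ is. For a general plant, (10) is still a dynamic program of dimension up to $T-1$. Section V reduces this dimension to one for a class of plants.
- The theorems give no rate of convergence in $n$.

### B. Comparison to the LP Approach and Nominal MPC

Let $P=\sum_{k\ge0}\gamma^k(A^\top)^kQA^k$.

**Proposition IV.4.** Let Assumptions 1 and 2 hold, let the $\zeta_t$ be Gaussian, and suppose $|PAB_\xi|^2\ge n/L$. Then there is $c>0$ such that $J^*_\infty-J^{\rm LP}\ge cn$ with high probability.

The last hypothesis says that a disturbance still affects the cost when the controller is first able to counter it. Since $J_\infty^*\le Cn$, the gap is a fixed fraction of the optimal cost.

**Proposition IV.5.** There are data satisfying Assumption 1, with $T=3$, for which the policy $\pi^0$ obtained by deleting the penalty from (11) has $J_3(\pi^0)-J_3^*\ge cn$ with high probability.

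Both are proved in Appendix D. The second shows that high dimension alone does not make certainty equivalence valid.

## V. Particular Plants

In this section $Q=I$, $\bar x=0$, $B_0=\sigma_0I$, $B_\xi=\sigma I$ and $\underline u=-\overline u$, with $\sigma>0$. We write $\sigma_s=\sigma$ for $s\ge1$.

### A. Condition for a Scalar Reduction

Call the sequence $A$ *isotropic* if $n^{-1}\operatorname{tr}W\to0$ for every fixed product $W$ of factors $A$ and $A^\top$ in which the two occur unequally often.

**Lemma V.1.** If $A$ is isotropic, there is a consistent sequence in which all $H_s,\Sigma_s,S_s,\chi_s$ are diagonal. Denote their diagonal entries by $H_{s,t}$, and so on. Then $\psi_s(v)=\sum_{t>s}\psi_{s,t}(v_t)$, where $\psi_{t,t}=0$ and
$$\psi_{s-1,t}(v)=\inf_{\mathbb E\Delta=0,\ v+\Delta\in\mathbb I}\mathbb E\Big[(r\gamma^t+H_{s,t})\Delta^2+2\sqrt{\Sigma_{s,t}}\,w\Delta+\psi_{s,t}(v+\Delta)\Big]. \tag{12}$$
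Here $\Delta$ is a function of one standard normal variable $w$.

### B. Gaussian Dynamics

Let $A$ have i.i.d. $\mathcal N(0,a^2/n)$ entries, independent of everything else, with $a>0$ and $\gamma a^2<1$. The case $a=1$ is a Gaussian, high-dimensional version of the marginally stable example in [1].

Almost surely, $A$ converges in $*$-moments to a circular element [22], so it is isotropic. Also $\limsup\|A^k\|\le(k+1)a^k$ for each $k$ [21], which gives Assumption 2 for large $n$ by submultiplicativity. The results above therefore apply conditionally on $A$. With Gaussian noise this includes Proposition IV.4, because $P\succeq I$.

Fix $s$ and diagonal $\chi_s,S_s$. Set $\chi_{s,s-1}=0$ and $S_{s,s-1}=\sigma_s^2$. For $\varepsilon\ge0$ and $s-1\le t\le T-2$, consider
$$\begin{aligned}X_t&=\chi_{s,t}+\varepsilon S_{s,t}+a^2\kappa_t,&p_{t+1}&=\gamma^{t+1}+a^2\eta_{t+1},\\ \eta_t&=\frac{p_{t+1}}{1+p_{t+1}X_t},&\kappa_{t+1}&=\frac{X_t}{1+p_{t+1}X_t},\end{aligned} \tag{13}$$
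with $\kappa_{s-1}=\eta_{T-1}=0$.

**Proposition V.2.** System (13) has a unique non-negative solution $(\eta(\varepsilon),\kappa(\varepsilon))$, and it is smooth in $\varepsilon$. Almost surely, uniformly for bounded $\chi_s,S_s$,
$$\hat H_{s,t}\to\eta_t(0),\qquad\hat\Sigma_{s,t}\to-\eta_t'(0),\qquad q_s\to\sum_{t\ge s}\gamma^t\kappa_t'(0).$$
If $m/n$ converges, then $J_T^*/n$ converges in probability to a constant, for every $T\le\infty$.

Thus the optimal cost and the penalty are obtained without any $n$-dimensional computation. Appendix E proves both results of this section.

## VI. Conclusions

For a Gaussian input matrix, we determined the leading-order optimal cost of input-constrained linear-quadratic control and showed that a penalized MPC policy attains it. To this order, future uncertainty enters the optimal decision only through a convex function of each actuator's own plan. The semidefinite Bellman inequality bounds stay a fixed fraction below the optimum. Rates in $n$, non-Gaussian input matrices and the average cost problem are not treated here.

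## Appendix A. Properties of the Actuator Problem

For the solution of (5), put
$$\Lambda_s=-\sum_{k\le s}(h_k+H_k\Delta_k),\qquad\Lambda=\Lambda_{T-1}.$$
For $v\in E_s$, let $\Psi_s(v)=v^\top Rv+\psi_s(v)$ if $v_t\in\mathbb I$ for all $t\ge s$, and $\Psi_s(v)=+\infty$ otherwise.

**Lemma A.1.** Let $H_s,\Sigma_s\succeq0$.

(a) Problem (5) has a unique solution, which is $L^2$-continuous in the parameters. Its revisions have the form $\Delta_s=\phi_s(h_0,\dots,h_s)$ with $\phi_s$ bounded.

(b) Almost surely,
$$(v-U)^\top(RU-\Lambda)\ge0\quad\text{for all }v\in\mathbb I^T. \tag{14}$$

(c) Almost surely,
$$2(\Lambda_s)_{\ge s}\in\partial\Psi_s\big((\bar U_s)_{\ge s}\big). \tag{15}$$

(d) For $0\preceq\Gamma\preceq\Sigma_s$, let $h,h'$ be jointly Gaussian and centred, each with covariance $\Sigma_s$, with cross-covariance $\Gamma$, and independent of $h_0,\dots,h_{s-1}$. Put
$$\Phi_s(\Gamma)=\alpha\,\mathbb E\big[\phi_s(h_0,\dots,h_{s-1},h)\,\phi_s(h_0,\dots,h_{s-1},h')^\top\big].$$
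Then $0\preceq\Phi_s(\Gamma)\preceq S_s$. If $\Sigma_s\succ0$, then $0\preceq\chi_s\preceq\alpha R_s^{-1}$, and for $\lambda\ge0$,
$$\Sigma_s-\Gamma\preceq\lambda(R_s+H_s)\quad\Longrightarrow\quad S_s-\Phi_s(\Gamma)\preceq\lambda\chi_s. \tag{16}$$

*Proof.* (a) The admissible set is closed, bounded and convex in $L^2$, and does not depend on the parameters. The objective is strongly convex with a fixed modulus. It is continuous in the parameters, uniformly on this set. This gives existence, uniqueness and continuity.

Averaging $U$ over the components of the $w_s$ in $\ker\Sigma_s$ preserves admissibility and averages each revision. By Jensen's inequality it does not increase the cost. So the solution depends only on the $h_s$.

(b) Let $V$ be admissible, with revisions $\Delta_k'$. Half the derivative of the objective in the direction $V-U$ is
$$\mathbb E\Big[(V-U)^\top RU+\sum_k(\Delta_k'-\Delta_k)^\top(h_k+H_k\Delta_k)\Big]=\mathbb E\big[(V-U)^\top(RU-\Lambda)\big],$$
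by orthogonality of martingale differences. This is non-negative. Entry $t$ of $RU-\Lambda$ is a function of $w_0,\dots,w_t$, and $V_t$ is an arbitrary $\mathbb I$-valued function of the same variables. Hence (14) holds.

(c) Fix $w_0,\dots,w_s$ outside a null set, and take expectations over the later variables. Let $v\in\mathbb I^T$ agree with $\bar U_s$ before time $s$. Let $(\Delta_k')_{k>s}$ be feasible in (10), and put $V=v+\sum_{k>s}\Delta_k'$. Adding $v^\top Rv$ to the objective in (10) gives
$$\mathbb E\Big[V^\top RV+\sum_{k>s}\big(\Delta_k'^\top H_k\Delta_k'+2h_k^\top\Delta_k'\big)\Big].$$
By convexity and the computation in (b), this exceeds the same expression for $(\bar U_s,(\Delta_k)_{k>s})$ by at least
$$2\,\mathbb E\big[(V-U)^\top(RU-\Lambda+\Lambda_s)\big]\ge2(v-\bar U_s)^\top\Lambda_s.$$
The expression for $(\bar U_s,(\Delta_k)_{k>s})$ is at least $\bar U_s^\top R\bar U_s+\psi_s(\bar U_s)$. Taking the infimum over $\Delta'$ proves (15).

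(d) Write $h=z+z_1$ and $h'=z+z_2$, with independent $z\sim\mathcal N(0,\Gamma)$ and $z_1,z_2\sim\mathcal N(0,\Sigma_s-\Gamma)$. Then $\Phi_s(\Gamma)/\alpha$ is the second moment matrix of the conditional mean of $\phi_s$ given $z,h_0,\dots,h_{s-1}$. Likewise $(S_s-\Phi_s(\Gamma))/\alpha$ is the expected conditional covariance. This proves the first claim.

Now let $\Sigma_s\succ0$ and fix $h_0,\dots,h_{s-1}$. With $\Lambda_{-1}=0$, define on $E_s$
$$f(\Delta)=\tfrac12\Psi_s\big((\bar U_{s-1})_{\ge s}+\Delta\big)+\tfrac12\Delta^\top H_s\Delta-\Lambda_{s-1}^\top\Delta.$$
By (15), $-h_s\in\partial f(\Delta_s)$. Since $f-\frac12\Delta^\top(R_s+H_s)\Delta$ is convex, the conjugate $f^*$ has a Lipschitz gradient and $\Delta_s=\nabla f^*(-h_s)$. The Hessian $D=\nabla^2f^*(-h_s)$ exists almost surely and satisfies
$$0\preceq D\preceq(R_s+H_s)^{-1},\qquad\text{so}\qquad D(R_s+H_s)D\preceq D.$$
Gaussian integration by parts gives $\chi_s=\alpha\mathbb ED$, and hence the bounds on $\chi_s$. Under the hypothesis of (16), the Gaussian Poincaré inequality in $z_1$ gives
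$$S_s-\Phi_s(\Gamma)\preceq\alpha\,\mathbb E[D(\Sigma_s-\Gamma)D]\preceq\lambda\alpha\,\mathbb ED=\lambda\chi_s.\qquad\blacksquare$$

*Proof of Lemma III.1.* Consider the compact convex set of $(S_s,\chi_s)_{s<T}$ with $0\preceq S_s\preceq4\alpha T\max(\underline u^2,\overline u^2)I$ and $0\preceq\chi_s\preceq\alpha R_s^{-1}$. Map a point to $(\hat H_s,\hat\Sigma_s+n^{-1}I)$ by (8), and map back by (6). By Lemma A.1 this is a continuous map of the set into itself. Brouwer's theorem gives a fixed point. $\blacksquare$

## Appendix B. A Gaussian Coupling

The next lemma is a form of state evolution [14]–[17]. We include a proof because the covariances in our application can be singular. Write $x\approx x'$ if $|x-x'|/\sqrt n\to0$ in probability.

Fix $p$ and suppose $m/n\to\alpha>0$. Let $(\mathsf h_k)_{k\le p}$ and $(\mathsf g_k)_{k\le p}$ be centred Gaussian vectors, and let $\mathsf u_k=f_k(\mathsf h_1,\dots,\mathsf h_k)$ with $f_k$ bounded and Borel. Consider three independent objects:

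- an $m\times p$ array $(h^k)$ with i.i.d. rows distributed as $(\mathsf h_k)$;
- an $n\times p$ array $(g^k)$ with i.i.d. rows distributed as $(\mathsf g_k)$;
- a vector $\zeta$ of $O(n)$ independent centred entries with bounded fourth moments.

Define $u^k=f_k(h^1,\dots,h^k)$ row by row, and
$$y^k=\bar y^k+\Theta_{k0}\zeta+\sum_{1\le l<k}\Theta_{kl}g^l.$$
Here $\bar y^k$ and $\Theta_{kl}$ are deterministic, with $|\bar y^k|=O(\sqrt n)$ and $\|\Theta_{kl}\|=O(1)$.

**Lemma B.1.** Suppose that $b_{kl}=\lim n^{-1}\operatorname{tr}\Theta_{kl}$ exists for $1\le l<k$. Suppose also that there are numbers $a_{kl}$ such that, for all $j,k$,
$$\mathbb E\mathsf g_k\mathsf g_j=\alpha\mathbb E\mathsf u_k\mathsf u_j,\qquad\mathbb E\mathsf h_k\mathsf h_j=\lim\tfrac1n\mathbb E\langle y^k,y^j\rangle,\qquad\alpha\mathbb E\mathsf u_k\mathsf h_j=\sum_{l\le k}a_{kl}\mathbb E\mathsf h_l\mathsf h_j. \tag{17}$$
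Then the three objects can be coupled with $B$ so that $B$ is independent of $\zeta$ and
$$B^\top y^k\approx h^k+\sum_{l<k}b_{kl}u^l,\qquad Bu^k\approx g^k+\sum_{l\le k}a_{kl}y^l. \tag{18}$$

*Proof.* Under the prescribed law, inner products among the $h^k,u^k$, and among the $g^k,y^k$, have variance $O(n)$. After division by $n$ they therefore converge in probability to the limits of their means.

Start with independent $B$ and $\zeta$, and construct $h^1,g^1,h^2,g^2,\dots$ in order. We keep subspaces $\mathcal V\subset\mathbb R^m$ and $\mathcal Y\subset\mathbb R^n$, initially zero, and a $\sigma$-field $\mathcal F$, initially generated by $\zeta$. Write $\Pi$ for orthogonal projections. The induction maintains three properties.

1. The vectors constructed so far have their prescribed joint law and satisfy (18).
2. These vectors, the subspaces, $B\Pi_{\mathcal V}$ and $\Pi_{\mathcal Y}B$ are $\mathcal F$-measurable. Given $\mathcal F$, the matrix $\Pi_{\mathcal Y}^\perp B\Pi_{\mathcal V}^\perp$ has the law it would have if $B$ were independent of $\mathcal F$.
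3. Each $y^l$ whose $h^l$ has been constructed satisfies $\Pi_{\mathcal Y}^\perp y^l\approx0$. The space $\mathcal Y$ has an orthonormal basis whose elements, multiplied by $\sqrt n$, are $\approx$ fixed linear combinations of these $y^l$. The same holds for $\mathcal V$ and the $u^l$ whose $g^l$ has been constructed.

To construct $g^k$, write $\mathsf g_k=\sum_{l<k}c_l\mathsf g_l+\sigma\mathsf z$, with $\mathsf z$ standard normal and independent of the earlier $\mathsf g_l$. Put $w=u^k-\sum_{l<k}c_lu^l$. By (17), $|w|^2/n\to\sigma^2$ and $\langle w,u^l\rangle/n\to0$ for $l<k$.

If $\sigma=0$, set $g^k=\sum_{l<k}c_lg^l$ and note that $Bw\approx0$. Otherwise let $\hat w$ be the unit vector along $\Pi_{\mathcal V}^\perp w$, or any unit vector in $\mathcal V^\perp$ if that projection vanishes. Property 3 gives $w\approx\sigma\sqrt n\,\hat w$. With a fresh standard Gaussian vector $z'$, set
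$$z=\sqrt n\,\Pi_{\mathcal Y}^\perp B\hat w+\Pi_{\mathcal Y}z',\qquad g^k=\sum_{l<k}c_lg^l+\sigma z.$$
By property 2, $z$ is standard Gaussian and independent of $\mathcal F$, so the joint law is as prescribed. Add $\hat w$ to $\mathcal V$, and add $B\hat w$ and $z'$ to $\mathcal F$. Properties 2 and 3 persist.

In both cases, the error $\epsilon=Bu^k-g^k-\sum_{l\le k}a_{kl}y^l$ has $\Pi_{\mathcal Y}^\perp\epsilon\approx0$, by the construction and the earlier cases of (18). For $j\le k$, use (18) for $B^\top y^j$ to get
$$\tfrac1n\langle y^j,\epsilon\rangle\to\alpha\mathbb E\mathsf h_j\mathsf u_k+\sum_{l<j}b_{jl}\big(\alpha\mathbb E\mathsf u_l\mathsf u_k-\mathbb E\mathsf g_l\mathsf g_k\big)-\sum_{l\le k}a_{kl}\mathbb E\mathsf h_l\mathsf h_j=0.$$
Property 3 now gives $\Pi_{\mathcal Y}\epsilon\approx0$, so $\epsilon\approx0$.

The vector $h^k$ is constructed in the same way, with $B^\top$ in place of $B$ and the two sides exchanged. Its error $\epsilon=B^\top y^k-h^k-\sum_{l<k}b_{kl}u^l$ has $\Pi_{\mathcal V}^\perp\epsilon\approx0$. For $j<k$, using (18) for $Bu^j$,
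$$\tfrac1n\langle u^j,\epsilon\rangle\to\sum_{l<k}b_{kl}\big(\mathbb E\mathsf g_l\mathsf g_j-\alpha\mathbb E\mathsf u_l\mathsf u_j\big)+\sum_{l\le j}a_{jl}\mathbb E\mathsf h_l\mathsf h_k-\alpha\mathbb E\mathsf u_j\mathsf h_k=0.$$
Again $\epsilon\approx0$. $\blacksquare$

## Appendix C. Proof of the Main Guarantees

We construct inputs on a sampled scenario tree that nearly satisfy the optimality conditions. They yield a lower bound for every policy, and they also approximate the inputs chosen by (11).

*Proof of Theorems IV.1 and IV.2.*

**Step 1: Limit parameters.** The matrices $S_s,\chi_s$ are bounded. So are the quantities in (8), because $\|\mathcal G_s\|\le1$ and $\mathbb E|d_s|^2\le Cn$. By consistency, $H_s,\Sigma_s$ are bounded too. It suffices to show that every subsequence has a further subsequence along which the theorems hold. We may therefore assume that $\alpha,H_s,\Sigma_s,S_s,\chi_s,q_s$ and the linear maps $D\mapsto\tau(\mathcal K_s[D]\mathcal K_s)$ all converge. Call the last limits $\mathcal L_s$. They preserve the semidefinite order.

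From now on these symbols, and $j_T$, denote the limits. The functions $\phi_s,\Phi_s,\Psi_s$ refer to the limit parameters. The penalty actually used by the policy converges uniformly to the limit penalty, since the feasible set in (10) is bounded and does not depend on the parameters.

The limit $\Sigma_s$ may be singular. Lemma A.1(a) still gives
$$S_s=\alpha\mathbb E[\Delta_s\Delta_s^\top],\qquad\alpha\mathbb E[\Delta_sh_s^\top]=-\chi_s\Sigma_s.$$
Implication (16) also passes to the limit. To see this, write $\Gamma=\Sigma_s^{1/2}X\Sigma_s^{1/2}$ with $0\preceq X\preceq I$, and use the same $X$ for each $n$. Since $R_s\succ0$, the hypothesis of (16) holds at finite $n$ with $\lambda+o(1)$. The conclusion converges by Lemma A.1(a), applied with two standard Gaussian vectors of cross-covariance $X$.

We also form (7) with the limit $S_s,\chi_s$. This changes none of the limits, because the quantities concerned are Lipschitz in $(S_s,\chi_s)$ on bounded sets, uniformly in $n$.

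Separating the contributions of $d_s$ and $g$ gives $\Sigma_s=\Sigma_s^0+\mathcal L_s(S_s)$ with $\Sigma_s^0\succeq0$. Moreover,
$$\mathcal K_s[\chi_s]\mathcal K_s=\mathcal C_s^\top(\mathcal G_s-\mathcal G_s^2)\mathcal C_s\preceq\mathcal K_s.$$
Since $R_s\succ0$, there is a $\theta\in(0,1)$ such that, for all $s$,
$$\mathcal L_s(\chi_s)\preceq H_s\preceq\theta(R_s+H_s). \tag{19}$$

**Step 2: A contracting recursion.** Fix $s$ and $K\ge2$. Define centred Gaussian sequences $\mathsf g^0,\dots,\mathsf g^K$ and $\mathsf h^1,\dots,\mathsf h^K$ in $E_s$ as follows. The vector $\mathsf g^0$ has covariance $S_s$ and is independent of the others. For $k,l\ge1$,
$$\operatorname{Cov}(\mathsf h^k,\mathsf h^l)=\Sigma_s^0+\mathcal L_s\big(\operatorname{Cov}(\mathsf g^{k-1},\mathsf g^{l-1})\big),\qquad\operatorname{Cov}(\mathsf g^k,\mathsf g^l)=\Phi_s\big(\operatorname{Cov}(\mathsf h^k,\mathsf h^l)\big). \tag{20}$$
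By induction, the diagonal blocks are $\Sigma_s$ and $S_s$ respectively, and every other block is symmetric and lies between zero and the diagonal one. At each stage the full block matrix is a Gram matrix or a limit of Gram matrices, so the sequences exist.

Put $D_k=S_s-\operatorname{Cov}(\mathsf g^{k-1},\mathsf g^k)$. Then
$$D_{k+1}=S_s-\Phi_s\big(\Sigma_s-\mathcal L_s(D_k)\big).$$
By (16), $D_2\preceq C\chi_s$. If $D_k\preceq\lambda\chi_s$, then (19) gives $\mathcal L_s(D_k)\preceq\lambda\theta(R_s+H_s)$, and (16) gives $D_{k+1}\preceq\lambda\theta\chi_s$. Hence
$$\operatorname{tr}D_K\le C\theta^K.$$

**Step 3: Construction on a tree.** Take a tree with one root at level 0, in which each node of level less than $T-1$ has $N$ children. A node $\nu$ at level $s$ has ancestors $\nu_0,\dots,\nu_{s-1}$. Give it a copy $\zeta^\nu$ of $\zeta_s$, which determines a copy $d^\nu$ of $d_s$. Also give it arrays $(g^{\nu,k})_{0\le k\le K}$ with $n$ i.i.d. rows and $(h^{\nu,k})_{1\le k\le K}$ with $m$ i.i.d. rows, distributed as in Step 2. The three families are independent, and so are different nodes. For $1\le k\le K$ define
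$$e^{\nu,k}=\mathcal G_s(\mathcal C_sg^{\nu,k-1}+d^\nu),\quad y^{\nu,k}=\mathcal C_s^\top e^{\nu,k},\quad\Delta^{\nu,k}=\phi_s(h^{\nu_0,K},\dots,h^{\nu_{s-1},K},h^{\nu,k}),$$
where $\phi_s$ acts row by row.

We apply Lemma B.1 to the columns of the $y^{\nu,k}$ and $\Delta^{\nu,k}$. Order them by level, then by node, then by $k$. Insert zero vectors so that all columns of $y^{\nu,k}$ precede those of $\Delta^{\nu,k}$. The vector $\zeta$ collects the $\zeta^\nu$ and the standard Gaussian variables generating the $g^{\nu,0}$.

Within one node, the first two conditions of (17) are (20). The third holds with coefficient matrix $-\chi_s$ on $y^{\nu,k}$ and zero elsewhere. This follows by regressing $\mathsf h^l$ on $\mathsf h^k$ and using $\alpha\mathbb E[\Delta_sh_s^\top]=-\chi_s\Sigma_s$.

For two distinct nodes, all terms in (17) vanish. Indeed, one of the nodes is not an ancestor of the other, and so is not the root. Averaging over its own variables annihilates its $g,h,y$ and $\Delta$, the last because revisions are martingale differences. This averaging leaves the quantities at the other node unchanged.

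Finally, for $k\ge2$ the coefficient of $g^{\nu,k-1}$ in $y^{\nu,k}$ is $\mathcal K_s$, and $\tau(\mathcal K_s)\to H_s$. We obtain a coupling, with $B$ independent of the $\zeta^\nu$, in which
$$B^\top y^{\nu,K}\approx h^{\nu,K}+\Delta^{\nu,K-1}H_s,\qquad B\Delta^{\nu,K}\approx g^{\nu,K}-y^{\nu,K}\chi_s.$$

Write $x\simeq x'$ if $|x-x'|\le C\theta^{K/2}\sqrt n$ with high probability, where $C$ does not depend on $K$ or $N$. Both $|g^{\nu,K}-g^{\nu,K-1}|^2/n$ and $|\Delta^{\nu,K}-\Delta^{\nu,K-1}|^2/n$ converge to $2\operatorname{tr}D_K$. Also, the definition of $\mathcal G_s$ gives
$$e^{\nu,K}=\mathcal C_s(g^{\nu,K-1}-y^{\nu,K}\chi_s)+d^\nu.$$
Dropping the index $K$, we conclude that
$$B^\top y^\nu\simeq h^\nu+\Delta^\nu H_s,\qquad\mathcal C(B\Delta^\nu)+d^\nu\simeq e^\nu. \tag{21}$$

For a path $\ell=(\nu_0,\dots,\nu_{T-1})$, put
$$U^\ell=\sum_s\Delta^{\nu_s},\qquad\Lambda^\ell=-\sum_s(h^{\nu_s}+\Delta^{\nu_s}H_s).$$
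Along the path, the rows are i.i.d. copies of the solution of (5). In particular $U^\ell\in\mathbb I^{m\times T}$, and (14) and (15) hold in every row. Column $t$ of $U^\ell$ depends on $\ell$ only through $\nu_t$.

Let $F^\ell$ be (4) with the disturbances of this path. The $e^{\nu_s}$ are independent and are centred for $s\ge1$, so $|\sum_se^{\nu_s}|^2/n\to\sum_sq_s$. Also $\langle U^\ell R,U^\ell\rangle/n\to\sum_s\operatorname{tr}(RS_s)$. By (21), with high probability,
$$\big|\tfrac1nF^\ell(U^\ell)-j_T\big|\le C\theta^{K/2}. \tag{22}$$

**Step 4: Lower bound for all policies.** Call a family $v^\ell\in\mathbb I^{m\times T}$ *causal* if column $t$ depends on $\ell$ only through $\nu_t$. Since $(\mathcal C^\top e^{\nu_s})_{\ge s}=y^{\nu_s}$, relation (21) gives
$$\tfrac12\nabla F^\ell(U^\ell)\simeq(U^\ell R-\Lambda^\ell)+\sum_{s\ge1}B^\top(\mathcal C^\top e^{\nu_s})_{<s}.$$
Take the inner product with $v^\ell-U^\ell$, which has norm at most $C\sqrt n$, and average over paths. The first term contributes a non-negative amount, by (14).

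In term $s$ of the sum, $(v^\ell-U^\ell)_{<s}$ depends only on $\nu_{s-1}$. We may therefore replace $e^{\nu_s}$ by its average $\bar e$ over the $N$ children of that node. These arrays are independent and centred, so $|\bar e|^2/n\to q_s/N$. The term thus contributes at least $-Cn/\sqrt N$ with high probability.

By convexity of $F^\ell$ and (22), with high probability,
$$\min_{v\text{ causal}}\ \frac1{nN^{T-1}}\sum_\ell F^\ell(v^\ell)\ \ge\ j_T-C\big(\theta^{K/2}+N^{-1/2}\big). \tag{23}$$
This event depends only on $B$ and the $\zeta^\nu$, which are independent.

For fixed $B$, any policy $\pi$ evaluated along the paths gives a causal family. The expectation of its average cost over the $\zeta^\nu$ is $J_T(\pi)$. Costs are non-negative, so $J_T^*/n$ is at least the right side of (23) times the conditional probability of (23) given $B$. That conditional probability tends to one in probability. Since $K$ and $N$ are arbitrary, for each $\varepsilon>0$,
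$$J_T^*/n\ge j_T-\varepsilon\quad\text{with high probability.} \tag{24}$$

**Step 5: Cost of the policy.** Take $N=1$, so there is one path. Let $\bar U_s$ and $\Lambda_s$ now denote the partial sums, up to level $s$, of the arrays defining $U^\ell$ and $\Lambda^\ell$. Let $\hat u$ be the inputs that $\hat\pi$ produces on this path. We prove $\hat u\simeq U^\ell$ by induction over the columns.

Suppose $\hat u_{<s}\simeq U^\ell_{<s}$. Up to an additive constant, the state cost in (11) is
$$f(v)=\Big|\mathcal C\big(B(\hat u_{<s}+v)\big)+\sum_{k\le s}d^{\nu_k}\Big|^2,$$
where $v$ has rows in $E_s$. Put $\bar v=(\bar U_s)_{\ge s}$. Then $\hat u_{<s}+\bar v\simeq\bar U_s$, and (21) gives
$$\tfrac12\nabla f(\bar v)\simeq\Big(\sum_{k\le s}B^\top y^{\nu_k}\Big)_{\ge s}\simeq-(\Lambda_s)_{\ge s}.$$
By (15), the function $G(v)=f(v)+\sum_i\Psi_s(v_{i,\cdot})$ has a subgradient $p\simeq0$ at $\bar v$.

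The penalties converge uniformly, so the solution $\hat v$ of (11) satisfies $G(\hat v)\le G(\bar v)+o(n)$. Strong convexity yields
$$r\gamma^{T-1}|\hat v-\bar v|^2\le|p|\,|\hat v-\bar v|+o(n).$$
Thus $\hat v\simeq\bar v$. Column $s$ of this relation is $\hat u_s\simeq U_s^\ell$, which completes the induction.

By (22), $|F(\hat u)/n-j_T|\le C\theta^{K/2}$ with high probability. The law of $F(\hat u)$ does not depend on $K$, so $F(\hat u)/n\to j_T$ in probability.

On $\{\|B\|\le C\}$ we have $F(\hat u)/n\le C(1+\sum_s|\zeta_s|^2/n)$, which is bounded in $L^2$. The convergence therefore holds in $L^1$ on that event. Conditioning on $B$ gives $J_T(\hat\pi)/n\to j_T$ in probability. Together with (24) and $J_T^*\le J_T(\hat\pi)$, this proves both theorems. $\blacksquare$

*Proof of Corollary IV.3.* On $\{\|B\|\le C\}$, Assumption 2 gives, for every policy,
$$\mathbb E\big[|x_t|^2\mid B\big]\le Cn(t+1)^2\rho^{2t}. \tag{25}$$
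Hence $0\le J_\infty(\pi)-J_T(\pi)\le Cn\delta_T$ for every $\pi$. Apply the two theorems. The last claim follows by a diagonal argument. $\blacksquare$

## Appendix D. Proofs of the Comparison Results

All expectations here are conditional on $B$. The optimal input process $u^*$ exists and is unique, by strong convexity in the discounted $L^2$ space.

*Proof of Proposition IV.4.* Fix $x_0$, and let $\tilde u$ be the $L^2$ projection of $u^*$ onto the affine functions of $\zeta_1,\zeta_2,\dots$. This process is causal and Gaussian, and $\tilde u_0=u_0^*$. Projection preserves means and does not increase second moments, so
$$\mathbb E[(\tilde u_{t,i}-\underline u)(\overline u-\tilde u_{t,i})\mid x_0]\ge0.$$
Bound $\mathcal T\hat V_j(x_0)$ by using the input $\tilde u_0$, and sum (3) along the rest of the trajectory of $\tilde u$. The discounted terminal term vanishes by Assumption 2. So $V^{\rm LP}(x_0)$ is at most the conditional cost of $\tilde u$. The state under $\tilde u$ is the projection of the optimal state, and orthogonality gives
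$$J_\infty^*-J^{\rm LP}\ge r\sum_t\gamma^t\,\mathbb E|u_t^*-\tilde u_t|^2.$$

Let $\beta$ be half the length of $\mathbb I$, let $w$ be standard normal, and put
$$\omega(v)=\mathbb E\big(\tfrac12\sqrt v\,|w|-\beta\big)_+^2.$$
This function is convex and increasing, and $0<\omega(v)\le v/4$ for $v>0$. If $U\in\mathbb I$ has variance $v$ and $Z$ is Gaussian, then $\mathbb E(U-Z)^2\ge\omega(v)$. Indeed, if $\operatorname{Var}Z\le v/4$, the left side is at least $v/4$. Otherwise it is at least $\mathbb E\operatorname{dist}(Z,\mathbb I)^2\ge\omega(v)$. Jensen's inequality over $t$, $i$ and $x_0$ now gives
$$J_\infty^*-J^{\rm LP}\ge\frac{rm}{1-\gamma}\,\omega\Big(\frac{(1-\gamma)W}m\Big),\qquad W=\sum_t\gamma^t\,\mathbb E\big|u_t^*-\mathbb E[u_t^*\mid x_0]\big|^2.$$

It remains to show $W\ge cn$. Let $\operatorname{sat}$ be the projection onto $\mathbb I^m$. Optimality at time 1 reads
$$u_1^*=\operatorname{sat}\Big(-\frac{B^\top y}{\gamma r}\Big),\qquad y=\sum_{t\ge2}\gamma^t(A^\top)^{t-2}Q\,\mathbb E[x_t\mid x_0,\xi_0].$$
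Expanding the state gives $y=\mathbb E[y\mid x_0]+\gamma^2PA\xi_0+\epsilon$, where $\epsilon$ is the contribution of the fluctuations $u_t^*-\mathbb E[u_t^*\mid x_0]$. Assumption 2 and Cauchy–Schwarz give $\mathbb E|\epsilon|^2\le CW$.

Let $u'$ be the result of deleting $\epsilon$ in the formula for $u_1^*$. Its entries are saturations of $\mu_i(x_0)+\varsigma_iw_i$, with each $w_i$ standard normal and independent of $x_0$. Here $0\le\varsigma_i\le C$, and $\sum_i\mathbb E\mu_i^2\le Cn$ by (25). With high probability,
$$\sum_i\varsigma_i^2=(\gamma/r)^2|B^\top PAB_\xi|^2\ge cn.$$
So at least $cn$ indices have $\varsigma_i\ge c$. For a large constant $C'$, in expectation at least half of these have $|\mu_i|\le C'$. For each such index the conditional variance of $u_i'$ is bounded below, by continuity and compactness. Since $\operatorname{sat}$ is non-expansive,
$$cn\le\mathbb E\big|u'-\mathbb E[u'\mid x_0]\big|^2\le2W/\gamma+C\,\mathbb E|\epsilon|^2\le CW.\qquad\blacksquare$$

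*Proof of Proposition IV.5.* Take $A=Q=I$, $\mathbb I=[-1,1]$, $m=\lfloor n/2\rfloor$, $\bar x=0$, $B_0=\sigma_0I$, $B_\xi=\sigma I$ and Gaussian noise. With high probability the spectrum of $B^\top B$ lies in a fixed compact subset of $(0,\infty)$. The constants below do not depend on $\sigma_0$ or $\sigma$. Both $\pi^0$ and the optimal policy use $u_2=0$.

Let $u^0$ be the first input of $\pi^0$. Let $u^\flat$ minimize the nominal cost over $v_0\in\mathbb I^m$ with $v_1=0$. Without constraints, both would have the form $-(rI+pB^\top B)^{-1}pB^\top x_0$, with respectively
$$p=\gamma I+\gamma^2(I+\gamma B^\top B/r)^{-1}\qquad\text{and}\qquad p=(\gamma+\gamma^2)I.$$
Diagonalizing $B^\top B$ shows that these two vectors are at $L^2$ distance at least $c\sigma_0\sqrt n$.

Imposing the box moves each minimizer by at most $C$ times its distance from the box. This is at most $C\sigma_0^2\sqrt n$ in $L^2$, since $(|z|-1)_+\le z^2$. Fix $\sigma_0$ so small that $\mathbb E|u^0-u^\flat|^2\ge c\sigma_0^2n$.

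The optimal $u_0^*$ minimizes the nominal cost with $v_1$ fixed at $\mu(x_0)=\mathbb E[u_1^*\mid x_0]$. Hence $|u_0^*-u^\flat|\le C|\mu(x_0)|$. If $k$ is the optimal feedback at time 1, then
$$\mu(x_0)=\bar k(x_0+Bu_0^*),\qquad\bar k(x)=\mathbb E\,k(x+\sigma\zeta_1).$$
Since $|k_i|\le1$, Gaussian integration by parts gives $|\nabla\bar k_i|\le1/\sigma$. By symmetry and strong convexity, $\mu$ is odd and $u_0^*$ is $C$-Lipschitz in $x_0$. The Gaussian Poincaré inequality yields $\mathbb E|\mu(x_0)|^2\le C\sigma_0^2n/\sigma^2$.

For a large fixed $\sigma$ we get $\mathbb E|u^0-u_0^*|^2\ge c\sigma_0^2n$. Finally, strong convexity gives $J_3(\pi^0)-J_3^*\ge r\,\mathbb E|u^0-u_0^*|^2$. $\blacksquare$

## Appendix E. Proofs for Particular Plants

*Proof of Lemma V.1.* For diagonal $H_s,\Sigma_s$, problems (5) and (10) split over $t$. Part $t$ involves only entry $t$ of each $w_s$, and averaging over the other entries does not increase its cost. The DP recursion for this part of (10) is (12). The optimal $U_t$ are independent, and they are centred by symmetry and uniqueness. So $S_s$ and $\chi_s$ are diagonal.

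Apply the proof of Lemma III.1 to diagonal matrices, keeping only the diagonals of $\hat H_s,\hat\Sigma_s$. It remains to show that their off-diagonal entries tend to zero.

Give $A$ degree $1$ and $A^\top$ degree $-1$. Block $(t,k)$ of $\mathcal C_s$ has degree $t-k-1$. Block $(t,t')$ of $\mathcal C_s[\chi_s]\mathcal C_s^\top$, of $\mathcal C_s[S_s]\mathcal C_s^\top$ and of $\operatorname{Cov}(d_s)$ has degree $t-t'$. The operator $\mathcal G_s$ is approximated in norm by polynomials in $\mathcal C_s[\chi_s]\mathcal C_s^\top$, uniformly in $n$ and in bounded $\chi_s$. After this approximation, entry $(k,k')$ of $\hat H_s$ or $\hat\Sigma_s$ is a finite combination, with bounded coefficients, of normalized traces of products of degree $k-k'$. For $k\ne k'$ these tend to zero by isotropy. $\blacksquare$

*Proof of Proposition V.2.* Write $(e_s)_t=\gamma^{t/2}x_t$, and let $y_t$ now denote column $t$ of the costate in (7). Set $g_{s-1}=\xi_{s-1}$ and $x_{s-1}=y_{T-1}=0$. With one extra unknown $y_{s-1}$, (7) is equivalent to
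$$\gamma^{t+1}x_{t+1}+A^\top y_{t+1}-y_t=0,\qquad Ax_t-x_{t+1}-\chi_{s,t}y_t=-g_t,\qquad s-1\le t\le T-2.$$
Let $\mathcal M(\varepsilon)$ be the symmetric matrix of this system, with $\chi_{s,t}$ replaced by $\chi_{s,t}+\varepsilon S_{s,t}$. Its $x$-block is positive definite, its $y$-block is negative semidefinite, and its off-diagonal block is triangular with diagonal $-I$. A Schur complement shows that its inverse is bounded when $\|A\|$ is.

The $y$-block of $\mathcal M(0)^{-1}$, restricted to times $t\ge s$, is $-\mathcal K_s$. The derivative of $\mathcal M(\varepsilon)^{-1}$ at zero is the covariance of $(x,y)$. By polynomial approximation, the block traces of both converge, uniformly for bounded parameters, to those obtained by replacing $A$ with a circular element $\mathsf c$ of variance $a^2$.

We use the equation for matrix-valued semicircular elements [22, Ch. 9], extended by continuity from the upper half-plane. It states that if $\mathcal M_0$ is real symmetric, $D$ is real, and $\mathcal M_0\otimes1+D\otimes\mathsf c+D^\top\otimes\mathsf c^*$ is invertible, then the block trace $G$ of its inverse satisfies
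$$(\mathcal M_0-a^2DGD^\top-a^2D^\top GD)\,G=I.$$
Assign degree $t+1$ to the indices $x_{t+1}$ and $y_t$. The degree argument of Lemma V.1 shows that $G$ is block diagonal over these pairs. Put $\kappa_t=G_{x_tx_t}\ge0$ and $\eta_t=-G_{y_ty_t}\ge0$. The equation says that the block of $G$ on $(x_{t+1},y_t)$ is
$$\begin{pmatrix}p_{t+1}&-1\\-1&-X_t\end{pmatrix}^{-1}=\frac1{1+p_{t+1}X_t}\begin{pmatrix}X_t&-1\\-1&-p_{t+1}\end{pmatrix}.$$
This gives a smooth solution of (13) and the three limits.

For uniqueness, let $(\eta,\kappa)$ and $(\tilde\eta,\tilde\kappa)$ be non-negative solutions. They have the same zero entries. Let $\lambda\ge1$ be least with $\eta\le\lambda\tilde\eta$ and $\tilde\kappa\le\lambda\kappa$. If $\lambda>1$, then $p<\lambda\tilde p$ and $\tilde X\le\lambda X$. The identities
$$1/\eta_t=X_t+1/p_{t+1},\qquad1/\kappa_{t+1}=p_{t+1}+1/X_t$$
then make both defining inequalities strict in every non-zero entry, a contradiction. So $\lambda=1$, and exchanging the two solutions shows that they coincide.

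Finally, let $m/n$ converge and $T<\infty$. Apply the diagonal fixed point argument to the limiting plant maps, with regularization $k^{-1}I$. This gives deterministic parameters indexed by $k$, with bounded values. Every choice $k=k(n)\to\infty$ is almost surely consistent. By Theorem IV.1, every limit point of these values is the limit in probability of $J_T^*/n$, so there is exactly one. Corollary IV.3 extends the convergence to $T=\infty$. $\blacksquare$
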